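# Lower Bounds for Emulation-based Neuromorphic Control of LTI Systems with Integrate-and-Fire Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emulation-based neuromorphic control replaces a stabilizing static feedback by a pair of integrate-and-fire neurons. Upper bounds on the resulting error are known. Their conservatism is not, because the loop is autonomous and no adversary chooses its spikes. We determine the worst-case error over all initial states, up to a factor 40, for almost every single-input single-output linear time-invariant (LTI) plant stabilized by the given gain. In each state direction, it is the mean spike amplitude times the total variation of the closed-loop impulse response. The factor does not depend on the order of the plant. The proof has two steps. First, the initial state is used to prescribe the charge left in each neuron whenever it becomes idle. Second, a sampling inequality for exponential polynomials shows that these charges produce a fixed fraction of the largest possible error. For equal spike amplitudes and one simple closed-loop pole pair at distance $\mu\to0$ from the imaginary axis, we also find the exact coefficient of $1/\mu$ in the ultimate bound. In that regime, a neuron with a shared membrane and one bit of memory reduces the error to $O(\mu^{-2/3})$.

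## I. Introduction

Spiking controllers act on a plant through impulses of fixed size, so only the firing times are available for control. Petri, Scheres, Steur and Heemels [1] gave a systematic design for LTI plants. Two integrate-and-fire neurons, with spike amplitudes $\alpha_1$ and $\alpha_2$, emulate the positive and negative parts of a stabilizing feedback. By spiky-Input-to-State Stability (sISS), the state stays within $\gamma(\alpha_1+\alpha_2)$ of the ideal trajectory, where $\gamma$ is the sISS gain. The errors simulated in [1, Section IX] are about a third of the guarantee, and narrowing this gap is left open there.

Eilers et al. [2] and Eilers and Pfister [3] obtained bounds for leaky neurons and nonlinear plants, including a tighter ultimate bound for scalar plants. Spiking communication and graded spikes are treated in [4] and [5]. Related loops have a long history in pulse-frequency modulation [6], [7], and bounding the effect of a quantizer through an impulse response goes back to Bertram [8]. The estimates of the emulation error in [1], [3] are upper bounds, and we are not aware of matching lower bounds for plants of general order.

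The aim of this paper is to establish how far these guarantees can be improved. Their proofs treat the membrane potentials as an arbitrary bounded disturbance. In the actual loop, the potentials are sawtooth signals determined by finitely many initial values, and one might expect them to average out. We show that this happens only for the active neuron. The other one holds its charge until the output changes sign, and this is enough to nearly attain the worst case.

The argument has two steps. In *the first step*, we use Kronecker's theorem to prescribe all idle charges on a finite horizon by scaling the initial state. This bounds the error from below by the variation of the impulse response along the zeros of a time-reversed free response. In *the second step*, we show that some such set of zeros captures a fixed fraction of the total variation, whatever the order of the plant. Together, the steps determine the worst-case error within a factor 40 for almost every single-input single-output (SISO) plant. For observable plants with real closed-loop poles, the factor is 4 and there are no exceptions.

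Three further results are given. For equal amplitudes and one lightly damped pole pair, the idle charge can sustain large periodic solutions, which determine the leading coefficient of the ultimate bound. The lower bound extends to almost all multivariable networks of neuron pairs, with a loss equal to the number of pairs. Finally, sharing the membrane gives a power saving in the lightly damped regime. The limitation therefore comes from the architecture and is not inherent to fixed-amplitude spikes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. Signals with jumps are right-continuous. We set $\operatorname{saw}(p):=p-\lfloor p\rfloor-\frac12$, and $\rightharpoonup$ denotes weak-$*$ convergence in $L^\infty$. For a function $h$ and a finite set $\mathcal T=\{\tau_1<\dots<\tau_m\}$, let

$$\operatorname{var}(h;\mathcal T):=|h(\tau_1)|+\sum_{k=1}^{m-1}|h(\tau_{k+1})-h(\tau_k)|+|h(\tau_m)|.$$

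Adding points to $\mathcal T$ does not decrease this quantity. We use two classical results.

*Kronecker's theorem* [9, Theorem 444]. If $S_1,\dots,S_m\in\mathbb R$ are linearly independent over $\mathbb Q$, then every point of $\mathbb R^m/\mathbb Z^m$ is a limit of $(RS_1,\dots,RS_m)$ along some real sequence $R\to\infty$.

*Turán–Nazarov inequality* [10]. There is an absolute constant $M_0$ such that, for $g(s)=\sum_{j=1}^nc_je^{\lambda_js}$ and $\Omega\subseteq[0,1]$ of measure $|\Omega|>0$,

$$\sup_{[0,1]}|g|\le e^{\max_j|\operatorname{Re}\lambda_j|}\,(M_0/|\Omega|)^{n-1}\sup_\Omega|g|.$$

By continuity, it holds for all solutions of $\prod_j(\frac d{ds}-\lambda_j)g=0$, also with repeated roots.

## III. System and neuromorphic controller

We consider the SISO plant

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\tag{1}$$

and a gain $K>0$.

**Assumption 1.** The matrix $F:=A+BKC$ is Hurwitz and $(C,A)$ is observable.

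The controller of [1] has potentials $\xi_\ell\in[0,\Delta_\ell)$, $\ell\in\{1,2\}$, with

$$\dot\xi_1=\max\{0,y\},\qquad\dot\xi_2=\max\{0,-y\},\qquad\Delta_\ell=\alpha_\ell/K.\tag{2}$$

On reaching $\Delta_\ell$, the potential $\xi_\ell$ is reset to zero. At that moment $u$ has a Dirac impulse of weight $\alpha_1$ if $\ell=1$, and $-\alpha_2$ if $\ell=2$.

Let $\bar x(t):=e^{Ft}x(0)$ and $\tilde x:=x-\bar x$. By [1, Theorem 4], solutions exist for all $t\ge0$, spiking times do not accumulate, and

$$|\tilde x(t)|\le\gamma(\alpha_1+\alpha_2),\qquad\gamma:=|B|+\int_0^\infty|Fe^{Fs}B|\,ds.\tag{3}$$

Define

$$\bar\alpha:=\tfrac12(\alpha_1+\alpha_2),\qquad\eta:=(K\xi_1-\tfrac{\alpha_1}2)-(K\xi_2-\tfrac{\alpha_2}2).$$

Then $|\eta|\le\bar\alpha$ and $\dot\eta=Ky-u$. As observed in [2], the jumps of the state and of the potentials cancel in $x+B\eta$. Hence $w:=F^{-1}(x+B\eta)$ is continuous and

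$$\dot w=x=Fw-B\eta.\tag{4}$$

Solving (4) gives

$$\tilde x(t)=-B\eta(t)+e^{Ft}B\eta(0)-\int_0^tFe^{F(t-s)}B\eta(s)\,ds.\tag{5}$$

## IV. Worst-case emulation error

For $c\in\mathbb R^n$, we study three quantities:

- $E(c)$ is the supremum of $|c^\top\tilde x(t)|$ over all $t\ge0$ and all initial conditions.
- $E_0(c)$ is the same supremum restricted to $\xi_1(0)=\xi_2(0)=0$.
- $U(c)$, the ultimate bound, is the supremum of $\limsup_{t\to\infty}|c^\top x(t)|$ over all initial conditions.

Both $E_0(c)$ and $U(c)$ are at most $E(c)$. We compare them with the total variation of the impulse response,

$$\Gamma(c):=|h(0)|+\int_0^\infty|\dot h(s)|\,ds,\qquad h(s):=c^\top e^{Fs}B.$$

**Proposition 1.** If $F$ is Hurwitz, then $E(c)\le\bar\alpha\,\Gamma(c)$.

*Proof.* Use (5), $|\eta|\le\bar\alpha$ and $|h(t)|\le\int_t^\infty|\dot h|$. ∎

This elementary refinement gains at least a factor 2 over (3). To show that generically only an absolute constant remains to be gained, we introduce an intermediate quantity. Call a finite set $\mathcal T\subset(0,\infty)$ *admissible* if, for some $q\in\mathbb R^n$, all its points are simple zeros of $\tau\mapsto Ce^{-F\tau}q$. Let

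$$V(c):=\sup\{\operatorname{var}(h;\mathcal T):\mathcal T\text{ admissible}\}.$$

**Step 1:** We bound $E_0(c)$ from below by a multiple of $V(c)$ (Section V).

**Step 2:** We bound $V(c)$ from below by a multiple of $\Gamma(c)$ (Section VI).

The steps are combined in Section VII.

## V. Steering the charge of the idle neuron

For $T>0$, call $x_0$ *$T$-regular* if $\bar y(s):=Ce^{Fs}x_0$ is nonzero at $0$ and $T$, and its zeros $t_1<\dots<t_m$ in $(0,T)$ are simple. Put $t_0:=0$ and $t_{m+1}:=T$.

On $J_k:=(t_k,t_{k+1})$, the sign of $\bar y$ selects one *active* and one *idle* neuron. Denote their amplitudes by $a_k$ and $a_k'$, respectively. The ideal spike counts on the completed intervals are

$$I_k:=\frac K{a_k}\int_{J_k}|\bar y(s)|\,ds,\qquad k=0,\dots,m-1.$$

**Definition 1.** The loop (1), (2) is *generic* if, for every integer $T>0$, the $T$-regular states for which $I_0,\dots,I_{m-1}$ are linearly independent over $\mathbb Q$ are dense in $\mathbb R^n$.

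The next proposition, proved in Appendix B, justifies the name.

**Proposition 2.** Fix $B$, $C\ne0$, $K$, $\alpha_1$ and $\alpha_2$.

1. For Lebesgue-almost every $A$, the pair $(C,A)$ is observable and the loop is generic.
2. If Assumption 1 holds and $F$ has only real eigenvalues, the loop is generic.

**Theorem 1.** Suppose that Assumption 1 holds, $n\ge2$ and the loop is generic. Then $E_0(c)\ge\frac12\bar\alpha V(c)$ for all $c\in\mathbb R^n$.

The proof, in Appendix C, starts the loop at $Rx_0$ with $R$ large. The active neuron then fires rapidly and its potential averages to half the threshold. The charges left behind at the sign changes depend on the numbers $RI_k$ modulo 1. They also depend on the earlier emulation error, but this dependence is causal and can be compensated in the choice of $R$.

## VI. A sampling inequality for impulse responses

An admissible set has only $n-1$ degrees of freedom, whereas $h$ may have arbitrarily many significant extrema. Nevertheless, only a constant factor is lost.

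**Theorem 2.** Suppose that Assumption 1 holds and $n\ge2$. Then $\Gamma(c)\le20\,V(c)$ for all $c\in\mathbb R^n$. If $F$ has only real eigenvalues, then $\Gamma(c)\le2V(c)$.

The proof is in Appendix D. Let $\omega$ be the largest imaginary part of an eigenvalue of $F$. Up to a time of order $n/\omega$, the function $h$ has $O(n)$ extrema, so $n-1$ freely placed points capture a fixed fraction of its variation there. After that time, $h$ is close to a band-limited function, and the zeros of the fastest mode sample it at the Nyquist rate. This second part is a one-sided, damped counterpart of the Nikolskii–Stechkin–Boas inequality [11, Chapter 11].

## VII. Lower bound for the closed-loop system

We can now state the main result.

**Theorem 3.** Suppose that Assumption 1 holds and the loop (1), (2) is generic. Then, for all $c\in\mathbb R^n$,

$$\tfrac1{40}\,\bar\alpha\,\Gamma(c)\le E_0(c)\le E(c)\le\bar\alpha\,\Gamma(c).\tag{6}$$

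If $F$ has only real eigenvalues, genericity is automatic and $\frac1{40}$ can be replaced by $\frac14$.

*Proof.* For $n\ge2$, combine Propositions 1 and 2 with Theorems 1 and 2. For $n=1$, we have $\Gamma(c)=2|h(0)|$. A large initial state of suitable sign makes the neuron with the larger amplitude fire. Then $c^\top\tilde x$ jumps by at least $\bar\alpha|h(0)|$, so $E_0(c)\ge\frac12\bar\alpha|h(0)|$. ∎

**Corollary 1.** Under the conditions of Theorem 3, let $\gamma_\star:=\max_{|c|=1}\Gamma(c)$. The supremum of $|\tilde x(t)|$ over all times and initial conditions lies in $[\bar\alpha\gamma_\star/40,\ \bar\alpha\gamma_\star]$. Moreover, $\gamma_\star\le\gamma\le\sqrt{\pi n/2}\,\gamma_\star$.

*Proof.* Maximize (6) over unit vectors. Clearly $\gamma_\star\le\gamma$. For a standard Gaussian vector $c$, we have $\sqrt{2/\pi}\,\gamma=\mathbb E\,\Gamma(c)\le\gamma_\star\,\mathbb E|c|\le\gamma_\star\sqrt n$. ∎

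Thus, for a generic loop, (3) exceeds the true worst case by a factor between 2 and $O(\sqrt n)$. The order $\sqrt n$ does occur. For $F=-\operatorname{diag}(\rho,\dots,\rho^n)$ and $B=C^\top=(1,\dots,1)^\top$, one has $\gamma_\star=2\sqrt n$, while $\gamma\to\sqrt n+n$ as $\rho\to\infty$.

**Remark 1.** Generic loops are dense and $\Gamma(c)$ is continuous in $A$. Hence any guarantee on $E_0(c)$ that depends continuously on $A$ is at least $\bar\alpha\Gamma(c)/40$ at the exceptional loops as well.

**Remark 2.** Scaling the initial condition, the amplitudes and the thresholds by a common factor scales the solution. The lower bound therefore also describes initial states in the unit ball, in the limit of small spikes with $\alpha_1/\alpha_2$ fixed. It concerns the worst initial state, and a particular simulation may show a smaller error.

## VIII. Ultimate bound of lightly damped loops

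The errors behind Theorem 3 may be transient. We now show that errors of the same order can persist when the gain $\Gamma(c)$ is large because of a lightly damped mode.

**Assumption 2.** We are given a sequence of loops satisfying Assumption 1, with $\alpha_1=\alpha_2=\alpha$, whose data $(A,B,C,K)$ converge. Limits are marked by $*$. We have $K_*>0$, and $(C_*,A_*)$ is observable. The matrix $F_*$ has simple eigenvalues $\pm i\omega_*$, $\omega_*>0$, which are controllable from $B_*$. Its other eigenvalues have negative real parts.

Let $\lambda=-\mu+i\omega$ be the eigenvalue of $F$ that tends to $i\omega_*$. Let $v$ be its eigenvector with $KCv=1$, and let $r$ be the residue of $KC(zI-F)^{-1}B$ at $\lambda$. Then $r_*\ne0$. Since $r=K\,d\lambda/dK$, the angle $\vartheta:=\arg r_*$ is the direction of the root locus at $i\omega_*$.

**Theorem 4.** Let Assumption 2 hold and fix $c$ with $c^\top v_*\ne0$. Then

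$$\mu\,\Gamma(c)\to\frac4\pi\,\omega_*|r_*|\,|c^\top v_*|,\qquad\frac{U(c)}{\alpha\,\Gamma(c)}\to\frac{|\sin\vartheta|}2.\tag{7}$$

Moreover, let $\varepsilon>0$. For all loops sufficiently far along the sequence, and every integer $N$ with

$$\varepsilon\le\mu N\le\tfrac4\pi|\operatorname{Im}r_*|-\varepsilon,\tag{8}$$

there is a periodic solution in which the two neurons alternately fire $N$ spikes each. It satisfies $\sup_t|c^\top x(t)|=\alpha\left(\frac12N\omega|c^\top v|+O(1)\right)$.

The proof is in Appendix E. When a half period contains a whole number of spikes, each neuron stops at the same potential every time. The idle charge then forms a square wave in resonance with the mode. This resembles the accelerator modes of the standard map [12].

Unless the root locus meets the imaginary axis at a right angle, the ultimate bound of [1, Corollary 2] therefore has the correct order in $\mu$, and at least of order $1/\mu$ periodic solutions coexist. We make no claim about their stability.

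## IX. Generalizations

### A. MIMO LTI systems

Both multivariable networks in [1, Section VIII-A] consist of uncoupled pairs. Let there be $n_p$ pairs. Pair $i$ emulates a scalar signal $K_ix$, where $K_i$ is a nonzero row vector. It acts along a vector $B_i$ and has amplitudes $\alpha_{1,i},\alpha_{2,i}$ with mean $\bar\alpha_i$. Put $F:=A+\sum_iB_iK_i$, and define $\Gamma_i(c)$ with $B_i$ in place of $B$.

**Theorem 5.** Fix $n\ge2$ and the vectors $B_i,K_i$. For almost every $A$ such that $F$ is Hurwitz, and then for almost every choice of the $2n_p$ amplitudes,

$$\tfrac1{40}\max_i\bar\alpha_i\Gamma_i(c)\le E(c)\le\sum_i\bar\alpha_i\Gamma_i(c)\qquad\text{for all }c\in\mathbb R^n.$$

The proof is at the end of Appendix C.

### B. A neuron with a shared membrane

We return to SISO plants and remove the idle charge. The controller now has one signed potential $\eta$ and one bit $\sigma\in\{-1,1\}$, with $-\alpha<\sigma\eta<\alpha/2$. Between spikes, $\dot\eta=Ky$.

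- When $\sigma\eta$ reaches $\alpha/2$, a spike of weight $\sigma\alpha$ is fired.
- When $\sigma\eta$ reaches $-\alpha$, the bit is flipped and a spike of weight $\sigma\alpha$ is fired, with the new $\sigma$.

In both cases, the weight is subtracted from $\eta$. The rule uses no model of the plant.

Signed and connected integrators appear in [7], [2], and thresholds at half the amplitude in [13]. Here the half threshold centers the sawtooth, while the larger threshold for a reversal prevents chattering. Indeed, $\sigma\eta\in\{-\alpha/2,0\}$ after each spike, so $K\int|y|\ge\alpha/2$ between consecutive spikes. Equations (4) and (5) still hold, with $|\eta|\le\alpha$. Hence $x$ is bounded and spiking times do not accumulate.

On an interval where $y$ keeps its sign, at most $K\int|y|/\alpha+2$ spikes are fired. This matches (2) up to the additive constant.

**Theorem 6.** Let Assumption 2 hold and use this neuron in place of (2). There is a constant $M$ such that, for all loops sufficiently far along the sequence and all initial conditions,

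$$|\tilde x(t)|\le M\alpha\,\mu^{-2/3}\qquad\text{for all }t\ge0.$$

The proof is in Appendix F. By (7), no lower bound proportional to $\alpha\Gamma(c)$ holds uniformly for this neuron.

## X. Case study

Consider a position servo with weak viscous friction,

$$A=\begin{bmatrix}0&1\\0&-2\mu\end{bmatrix},\qquad B=\begin{bmatrix}0\\-1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad K=1.$$

Assumption 2 holds as $\mu\to0$, with $\omega_*=1$, $v_*=(1,i)^\top$ and $r_*=i/2$. Also $\gamma\sim1/\mu$ and $\Gamma(C^\top)\sim2/(\pi\mu)$. The results above give the following leading terms for the ultimate bound on the position.

| Quantity | Value as $\mu\to0$ |
|---|---|
| Guarantee (3) from [1] | $2\alpha/\mu$ |
| Guarantee from Proposition 1 | $2\alpha/(\pi\mu)$ |
| True value for the pair (2) | $\alpha/(\pi\mu)$ |
| Shared membrane | $O(\alpha\mu^{-2/3})$ |

For this plant, a better analysis of (2) can asymptotically gain exactly the factor $2\pi$ over (3). Changing the neuron gains an unbounded factor.

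## XI. Conclusions

For almost every SISO plant, the total variation of the closed-loop impulse response determines the worst-case error of the two-neuron controller up to an absolute constant (Theorem 3). The cause is the charge held by the idle neuron. With equal amplitudes and one lightly damped mode, this charge also determines the leading coefficient of the ultimate bound (Theorem 4), and removing it gives a power saving (Theorem 6).

The constant 40 has not been optimized, and we do not know whether genericity is necessary in Theorem 3. It also remains open whether the loss $n_p$ in Theorem 5 can be avoided, and whether another model-free neuron improves on the exponent $2/3$.

## Appendix

### A. Two lemmas

The first lemma is a variant of van der Corput's first-derivative test.

**Lemma 1.** Let $\Phi$ be Lipschitz and let $g,\psi$ be $C^1$ on a compact interval $J$. Suppose that $|g|\ge H>0$, that $|\dot\Phi-g|\le M$ almost everywhere, and that $J$ splits into $k$ intervals on which $g$ is monotone. Then

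$$\Big|\int_J\psi\operatorname{saw}(\Phi)\Big|\le\frac{(k+M|J|)\|\psi\|_\infty+\|\dot\psi\|_1}H.$$

*Proof.* The function $\operatorname{saw}$ has a Lipschitz primitive $P$ with $|P|\le\frac18$. Almost everywhere,

$$\psi\operatorname{saw}(\Phi)=\frac\psi g\,\frac d{ds}P(\Phi)+\psi\operatorname{saw}(\Phi)\,\frac{g-\dot\Phi}g.$$

Integrate the first term by parts, noting that $1/g$ has variation at most $k/H$. Bound the second term pointwise. ∎

The second lemma is obtained by Voorhoeve's method [14]. We include the proof to fix the constants.

**Lemma 2.** Let $f\not\equiv0$ be a real solution of $\prod_{j=1}^n(\frac d{ds}-\lambda_j)f=0$, where $|\operatorname{Im}\lambda_j|\le\omega$. Then $f$ has at most $n-1+\omega L/\pi$ zeros in an open interval of length $L$.

*Proof.* Passing to the minimal equation of $f$, and decreasing $\omega$, we may assume that $-\omega=\operatorname{Im}\lambda_1\le\dots\le\operatorname{Im}\lambda_n=\omega$. Put

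$$g_j:=e^{-\lambda_js}\prod_{l<j}\Big(\frac d{ds}-\lambda_l\Big)f.$$

These entire functions are not identically zero, $g_n$ is constant, and $\dot g_j=e^{(\lambda_{j+1}-\lambda_j)s}g_{j+1}$. Shift the interval by $i\epsilon$ so that no $g_j$ vanishes on its closure. Let $W(g):=\int|\operatorname{Im}(\dot g/g)|$ along this segment.

For $g=g_j$ with $j<n$, let $\psi$ be a continuous argument of $\dot g/g$. The function $\operatorname{Im}(\dot g/g)=\operatorname{Im}(\ddot g/\dot g)-\dot\psi$ has the sign of $\sin\psi$. Therefore, almost everywhere,

$$|\operatorname{Im}(\dot g/g)|\le|\operatorname{Im}(\ddot g/\dot g)|-\frac d{ds}\operatorname{dist}(\psi,2\pi\mathbb Z).$$

It follows that

$$W(g_j)\le W(\dot g_j)+\pi\le W(g_{j+1})+L\operatorname{Im}(\lambda_{j+1}-\lambda_j)+\pi.$$

Summing gives $W(g_1)\le2\omega L+(n-1)\pi$.

As $\epsilon\to0$, the integrand of $W(g_1)$ tends to $\omega$ away from the real zeros of $f$, and each zero contributes at least $\pi$. If there are $Z$ zeros, then $\omega L+\pi Z\le2\omega L+(n-1)\pi$. ∎

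### B. Proof of Proposition 2

The $T$-regular states form an open set, on which $m$ is locally constant and the $t_k$ are smooth. If $(C,A)$ is observable, so is $(C,F)$, and this set is dense. For $n=1$, this is clear. For $n\ge2$, its complement lies in two hyperplanes and the set $\{e^{-Fs}q:Cq=CFq=0,\ s\in\mathbb R\}$. The latter is a smooth image of $\mathbb R^{n-1}$, hence a null set.

*Item 1.* Almost every $A$ gives an observable pair. Let $\mathcal N$ be the set of $A$ for which, for some integer $T>0$, some $T$-regular $x_0\in\mathbb Q^n$ has rationally dependent $I_k$. This is a Borel set. An observable loop with $A\notin\mathcal N$ is generic, so it suffices to show that $\mathcal N$ is null.

Replacing $A$ by $A+\epsilon I$ multiplies $\bar y$ by $e^{\epsilon s}$ and preserves its zeros. A given nontrivial rational relation then reads $\int_0^Te^{\epsilon s}\psi(s)\,ds=0$, where $\psi$ is a fixed bounded function that is not almost everywhere zero. The left side is a nonzero entire function of $\epsilon$. Hence $\mathcal N$ meets each line $A+\mathbb RI$ in a countable set, and Fubini's theorem applies.

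*Item 2.* By observability and Lemma 2 with $\omega=0$, the function $Ce^{Fs}q$ has at most $n-1$ real zeros when $q\ne0$. Thus $m\le n-1$, and the rows $Ce^{Ft_k}$, $0\le k\le m$, are linearly independent. Since $\bar y$ vanishes at the moving endpoints, the differential of $I_k$ with respect to $x_0$ is

$$\pm\frac K{a_k}\big(Ce^{Ft_{k+1}}-Ce^{Ft_k}\big)F^{-1}.$$

These differentials are independent, so $x_0\mapsto(I_0,\dots,I_{m-1})$ is locally a submersion. The preimage of the countably many rational hyperplanes is therefore null. ∎

### C. Proofs of Theorems 1 and 5

We treat any network of pairs. Normalize the potential of neuron $j$ to $p_j\in[0,1)$. Then $\dot p_j=\max\{0,k_jx\}$ for a row vector $k_j$, and a spike adds a vector $b_j$ to $x$. For (2),

$$k_1=KC/\alpha_1,\quad k_2=-KC/\alpha_2,\quad b_1=\alpha_1B,\quad b_2=-\alpha_2B.$$

Formula (5) holds with $B\eta$ replaced by $\sum_jb_j(p_j-\frac12)$. In particular, $\tilde x$ is bounded uniformly in the initial condition.

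Fix $x_0$ such that each $y_j(s):=k_je^{Fs}x_0$ is nonzero at $0$ and $T$ and has only simple zeros in between. The *active* and *idle intervals* of neuron $j$ are the components of $\{y_j>0\}$ and $\{y_j<0\}$ in $(0,T)$.

**Lemma 3.** Suppose that the integrals of $y_j$ over the active intervals ending before $T$, for all $j$ together, are linearly independent over $\mathbb Q$. Fix $p(0)$. Let $p_j^\infty$ be equal to

- $\frac12$ on each active interval,
- $p_j(0)$ on an idle interval starting at $0$,
- an arbitrary constant in $(0,1)$ on each other idle interval.

Let $\tilde x^\infty$ be obtained from (5) with $p^\infty$ in place of $p$, keeping the true initial term. Then, along some sequence $R\to\infty$, the solutions with $x(0)=Rx_0$ satisfy $p\rightharpoonup p^\infty$ and $\tilde x\rightharpoonup\tilde x^\infty$ on $[0,T]$.

*Proof.* The potential $p_j$ is the fractional part of

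$$\Phi_j(s):=p_j(0)+\int_0^s\max\{0,Ry_j+k_j\tilde x\}.$$

The signs of $Ry_j+k_j\tilde x$ and $y_j$ differ only where $Ry_j=O(1)$, which is a set of measure $O(1/R)$. Uniformly in $s\in[0,T]$, therefore,

$$\Phi_j(s)=p_j(0)+R\int_0^s\max\{0,y_j\}+\int_0^s\mathbf 1_{\{y_j>0\}}k_j\tilde x+O(1/R).\tag{9}$$

To each idle interval of neuron $j$ starting at a time $t>0$, associate $S_{j,t}:=\int_0^t\max\{0,y_j\}$. These numbers are the successive partial sums of the integrals in the hypothesis, so they are rationally independent. By Kronecker's theorem, we can let $R\to\infty$ so that, for all these intervals simultaneously,

$$p_j(0)+RS_{j,t}+\int_0^t\mathbf 1_{\{y_j>0\}}k_j\tilde x^\infty\ \to\ p_j^\infty(t^+)\pmod 1.\tag{10}$$

On an active interval, Lemma 1 with $g=Ry_j$, applied on compact subintervals, gives $p_j\rightharpoonup\frac12$. On an idle interval starting at $0$, we have $p_j\to p_j(0)$ pointwise.

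For the other intervals, we use induction over the zeros of all the $y_j$, in increasing order. Suppose that $p\rightharpoonup p^\infty$ on $[0,t]$, where $t$ is such a zero. This has just been shown for the first one. By (5), $\tilde x\rightharpoonup\tilde x^\infty$ on $[0,t]$.

On any idle interval starting in $(0,t]$, the integrals in (9) are constant and involve only $[0,t]$. By (10), $\Phi_j$ converges there to the prescribed value modulo 1. This value is not an integer, so $p_j$ converges to it. Hence $p\rightharpoonup p^\infty$ up to the next zero, or up to $T$ if there is none. ∎

*Proof of Theorem 1.* Take an integer $T>0$, zero initial potentials, and a $T$-regular $x_0$ with rationally independent $I_k$. In Lemma 3, the limit of $\eta$ is a constant $\eta_k$ on $J_k$. We have $|\eta_0|=a_0'/2$, and for $k\ge1$ we may choose $\eta_k\in(-a_k'/2,a_k'/2)$ freely.

Put $h_k:=h(T-t_k)$ for $1\le k\le m$, and $h_0=h_{m+1}:=0$. Integrating (5) gives

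$$c^\top\tilde x^\infty(T^-)=h(T)\big(\eta(0)-\eta_0\big)+\sum_{k=0}^m\eta_k(h_{k+1}-h_k).$$

The $L^\infty$ norm is weak-$*$ lower semicontinuous, so $E_0(c)\ge|c^\top\tilde x^\infty(T^-)|$. Choose the free $\eta_k$ so that all terms of the sum have the same sign, and let them approach their extreme values. We obtain

$$E_0(c)\ge\frac12\sum_{k=0}^ma_k'|h_{k+1}-h_k|-2\bar\alpha|h(T)|.$$

By genericity and continuity, this holds for every $T$-regular $x_0$. Replacing $x_0$ by $-x_0$ exchanges $a_k$ and $a_k'$. Averaging the two inequalities yields

$$E_0(c)\ge\frac{\bar\alpha}2\operatorname{var}\big(h;\{T-t_1,\dots,T-t_m\}\big)-2\bar\alpha|h(T)|.$$

Now let $\mathcal T$ be admissible, with associated vector $q$, and take $T>\max\mathcal T$. Approximate $e^{-FT}q$ by $T$-regular states. Simple zeros persist under perturbation, so

$$E_0(c)\ge\frac{\bar\alpha}2\operatorname{var}(h;\mathcal T)-2\bar\alpha|h(T)|.$$

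Let $T\to\infty$ and take the supremum over $\mathcal T$. ∎

*Proof of Theorem 5.* The upper bound follows from (5) as in Proposition 1.

Apply the argument of Appendix B to each $K_i$, with equal weights on all intervals. For almost every $A$, all pairs $(K_i,F)$ are observable. Moreover, for each $i$, each integer $T$ and each rational $x_0$ that is $T$-regular for $K_i$, the areas of $K_ie^{Fs}x_0$ over its completed intervals are rationally independent.

Fix such an $A$. A nontrivial rational relation among the integrals in Lemma 3 is then a nontrivial linear equation in the numbers $1/\alpha_{\ell,i}$. There are countably many such equations. For almost all amplitudes, Lemma 3 thus applies to a dense set of $x_0$, for every integer $T$.

Fix $i$ and start pair $i$ at zero. Start all other normalized potentials at $\frac12$, and prescribe $\frac12$ on their idle intervals. They then contribute nothing to $\tilde x^\infty$. The proofs of Theorems 1 and 2, with $B_i$ and $K_i$ in place of $B$ and $KC$, give $E(c)\ge\bar\alpha_i\Gamma_i(c)/40$. ∎

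### D. Proof of Theorem 2

We omit the argument $c$ and assume $h\not\equiv0$.

*1) Freely placed points.* Let $e(\tau):=Ce^{-F\tau}$. For $1\le j\le n-1$, consider the determinant with rows $e(\tau_1),\dots,e(\tau_{n-1}),\dot e(\tau_j)$. It is analytic in $(\tau_1,\dots,\tau_{n-1})$. It is not identically zero, because a nonzero solution of an $n$th-order linear differential equation has at most $n-1$ zeros, with multiplicity, on a sufficiently short interval.

For a dense set of tuples, all these determinants are nonzero. A nonzero $q$ annihilated by all the $e(\tau_k)$ then gives a simple zero at each $\tau_k$. By continuity, $\operatorname{var}(h;\mathcal T)\le V$ for every set of at most $n-1$ points in $[0,\infty)$. Splitting into consecutive blocks, we get for any set of $N$ points

$$\operatorname{var}(h;\mathcal T)\le\Big\lceil\frac N{n-1}\Big\rceil V.\tag{11}$$

If the spectrum is real, $\dot h$ has at most $n-1$ positive zeros. Let $\mathcal T$ consist of these zeros and $0$. Then $\Gamma=\operatorname{var}(h;\mathcal T)\le2V$.

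Otherwise, rescale time so that the eigenvalues $\lambda_j$ of $F$ satisfy $\max_j|\operatorname{Im}\lambda_j|=1$. This changes neither $\Gamma$ nor $V$. Put $L:=3n+8$. By Lemma 2, $\dot h$ has at most $2n+1$ zeros in $(0,L)$. Together with $0$ and $L$, they form at most $2n+3\le7(n-1)$ points. By (11),

$$|h(0)|+\int_0^L|\dot h|\le7V.\tag{12}$$

*2) Equally spaced points.* Let $-\sigma+i$ be an eigenvalue of $F$. By observability, each function $e^{\sigma\tau}\sin(\tau-\tau_0)$ has the form $Ce^{-F\tau}q$. Extend $h$ by zero to negative times, and put $D(s):=h(s)-h(s-\pi)$. For $\tau_0\in(0,\pi)$, we obtain $\sum_{k\ge0}|D(\tau_0+k\pi)|\le V$. Integration over $\tau_0$ gives

$$\|D\|_1\le\pi V.\tag{13}$$

*3) Band-limited approximation.* Let

$$G(z):=z\,c^\top(zI-F)^{-1}B.$$

For $\operatorname{Re}z\ge0$, we have $G(z)=h(0)+\int_0^\infty\dot h(s)e^{-zs}ds$. Hence $|G|\le\Gamma$ on the imaginary axis. The function $G(z)\prod_j(z-\lambda_j)/(z+\bar\lambda_j)$ is bounded and holomorphic in the left half-plane. By the maximum principle, its modulus there is at most $\Gamma$.

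Take $z=ia-\rho$ with $a\ge\frac43$ and $\rho\ge0$. Write $\sigma_j=-\operatorname{Re}\lambda_j$ and $d_j=a-\operatorname{Im}\lambda_j\ge\frac13$. The function $p\mapsto\frac12\log(p^2+d_j^2)$ has Lipschitz constant $1/(2d_j)$, so

$$\log\Big|\frac{z+\bar\lambda_j}{z-\lambda_j}\Big|=\frac12\log\frac{(\sigma_j+\rho)^2+d_j^2}{(\sigma_j-\rho)^2+d_j^2}\le3\rho.$$

Thus $|G(ia-\rho)|\le\Gamma e^{3n\rho}$.

Fix $s>3n$ and define

$$Q_k(a):=\int_0^\infty\rho^k\,G(ia-\rho)\,e^{(ia-\rho)s}\,d\rho,\qquad k\in\{0,1\}.$$

Then $|Q_1(a)|\le\Gamma/(s-3n)^2$, and integration by parts gives $Q_1'=iQ_0$. The value $\dot h(s)$ is the sum of the residues of $G(z)e^{zs}$. Integrating around the half-strip $\operatorname{Re}z<0$, $|\operatorname{Im}z|<a$, we find

$$\dot h(s)=\frac1{2\pi}\int_{-a}^aG(i\nu)e^{i\nu s}d\nu-\frac1\pi\operatorname{Im}Q_0(a).$$

Average this identity over $a\in[\frac43,\frac53]$. With

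$$\chi(\nu):=\min\{1,\max\{0,5-3|\nu|\}\},\qquad f(s):=\frac1{2\pi}\int\chi(\nu)G(i\nu)e^{i\nu s}d\nu,$$

the result is $|\dot h(s)-f(s)|\le6\Gamma/(\pi(s-3n)^2)$. Since $6/(8\pi)<\frac14$,

$$\int_L^\infty|\dot h|\le\|f\|_1+\tfrac14\Gamma.\tag{14}$$

*4) A Fourier multiplier.* Put $\kappa(\nu):=\frac{\pi\nu/2}{\sin(\pi\nu/2)}$ for $|\nu|<2$, and $\Xi:=\chi\kappa$, extended by zero. The Fourier transforms of $f$ and $D$ satisfy

$$\hat f(\nu)=\pi^{-1}e^{i\pi\nu/2}\,\Xi(\nu)\hat D(\nu).$$

By (13), $\|f\|_1\le\|\check\Xi\|_1V$, where $\check\Xi$ is the inverse transform. We use the Carlson–Beurling inequality $\|\check\Xi\|_1^2\le\|\Xi\|_2\|\Xi'\|_2$. It follows from Cauchy–Schwarz with weight $b^2+s^2$, Plancherel's identity and optimization over $b$.

The even function $\kappa$ has nonnegative Taylor coefficients, so $\kappa$ and $\kappa'$ are increasing and convex on $[0,2)$. Direct evaluation gives

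$$2.4<\kappa(\tfrac43)<2.5,\qquad\kappa(\tfrac53)<5.3,\qquad\kappa'(\tfrac43)<4.1,\qquad\kappa'(\tfrac53)<18.$$

For $\theta=3\nu-4\in[0,1]$, convexity gives $\chi\kappa'\le(1-\theta)(4.1+14\theta)<6$. Hence $\Xi'=\chi\kappa'-3\kappa\in(-16,0)$ on $(\frac43,\frac53)$.

It follows that $0\le\Xi\le2.5$, $\|\Xi'\|_\infty\le16$ and $\|\Xi'\|_1\le8$. Therefore $\|\Xi\|_2^2\le21$ and $\|\Xi'\|_2^2\le128$, so $\|\check\Xi\|_1\le(21\cdot128)^{1/4}<8$.

Adding (12) and (14) gives $\Gamma\le7V+8V+\frac14\Gamma$, that is, $\Gamma\le20V$. ∎

### E. Proof of Theorem 4

By scaling, take $\alpha=1$ and absorb $K$ into $C$. Both thresholds are then 1, and $\eta=\xi_1-\xi_2$. Asymptotic notation refers to the sequence of loops.

Let $X_s$ be the real invariant subspace of $F$ belonging to the eigenvalues other than $\lambda,\bar\lambda$. On $X_s$, the semigroup $e^{Ft}$ decays exponentially, uniformly along the sequence. The spectral projections are uniformly bounded. Write

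$$w=\operatorname{Re}(\zeta v)+w_s,\qquad B=\operatorname{Re}(2rv)+B_s,\qquad w_s,B_s\in X_s.$$

By (4),

$$\dot\zeta=\lambda\zeta-2r\eta,\qquad\dot w_s=Fw_s-B_s\eta,\qquad x=\operatorname{Re}(\lambda\zeta v)+O(1+|w_s|).\tag{15}$$

Up to a uniformly integrable term, $\dot h(s)=\operatorname{Re}(2r\lambda e^{\lambda s}c^\top v)$. Since $|\cos|$ has mean $2/\pi$, the first limit in (7) follows.

*1) Upper bound on $U$.* Along every solution, $w_s=O(1)$ after a finite time, with a constant independent of the solution. We consider only later times. Writing $\zeta=\varrho e^{i\varphi}$, we have

$$\dot\varrho=-\mu\varrho-2\eta\operatorname{Re}(re^{-i\varphi}),\qquad\dot\varphi=\omega+O(1/\varrho).$$

Fix $\varepsilon>0$ and put $\varrho_0:=(\frac2\pi|\operatorname{Im}r_*|+\varepsilon)/\mu$. Consider a half turn, in which $\varphi$ passes from one multiple of $\pi$ to the next. Suppose that it starts at time $0$ with $\varrho=R\ge\varrho_0$. It lasts $\pi/\omega+O(1/R)$, and during it

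$$y=\pm R\operatorname{Re}(\lambda e^{\lambda s})+O(1).$$

On $[\sqrt\mu,\pi/\omega-\sqrt\mu]$, the modulus of the first term is at least a constant times $R\sqrt\mu$, which tends to infinity. One neuron is therefore idle there, and $\eta=\bar\eta\pm\operatorname{saw}(\Phi)$ with $\dot\Phi=|y|$ and a constant $|\bar\eta|\le\frac12$.

We apply Lemma 1 and use $\int_0^{\pi/\omega}\operatorname{Re}(re^{-i\omega s})ds=2\operatorname{Im}r/\omega$. The change of $\varrho$ over the half turn is at most

$$-\frac{\pi\mu R}\omega\,(1+o(1))+\frac{2|\operatorname{Im}r|}\omega+o(1),$$

uniformly in $R\ge\varrho_0$. Far enough along the sequence, this is below a negative constant.

Every time interval on which $\varrho\ge\varrho_0$ is thus finite. Its incomplete half turns add only $O(1)$ to $\varrho$, since $\dot\varrho\le2|r|$. Hence $\limsup_{t\to\infty}\varrho\le\varrho_0+O(1)$. Using (15) and letting $\varepsilon\to0$,

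$$\limsup\mu\,U(c)\le\tfrac2\pi\,\omega_*|\operatorname{Im}r_*|\,|c^\top v_*|.\tag{16}$$

This proves (7) if $\operatorname{Im}r_*=0$, and then (8) is empty. Assume from now on that $\operatorname{Im}r_*\ne0$.

*2) Candidate half periods.* Let $N$ satisfy (8), and put

$$\theta_N:=\frac12-\frac{\pi\mu N}{8\operatorname{Im}r}.$$

There is $d>0$, independent of $N$, such that $\theta_N\in[2d,1-2d]$ far enough along the sequence. For a constant $M_1$ chosen below, consider parameters

$$(\theta,\beta,q)\in\mathcal D:=[d,1-d]\times[-M_1,M_1]\times\{q\in X_s:|q|\le M_1\}.$$

All the following estimates are uniform over $\mathcal D$ and over $N$ satisfying (8). Set $\tau:=(\pi+\beta/N)/\omega$ and $\delta:=N^{-3/4}$.

Start with $\xi_1(0)=\xi_2(0)=\theta$ and $w_s(0)=q$. Determine $\zeta(0)$ by

$$Cw(0)=-N/2,\qquad CFw(0)=0.$$

Then $\eta(0)=y(0)=0$. Since $\mu N=O(1)$, we have $\zeta(0)=-N/2+O(1)$.

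Follow the true closed loop on $[0,\tau-\delta)$. On $[\tau-\delta,\tau]$, continue $w$ by (4) with $\eta:=Cw-N/2$, and put $x:=\dot w$, $y:=Cx$. On this last interval, $\dot x=Ax$ and $\dot\eta=y$. We claim that, on $[0,\tau]$,

$$\eta=O(1),\qquad w=-\tfrac N2\operatorname{Re}(e^{i\omega s}v)+O(1),\qquad y=\tfrac{N\omega}2\sin\omega s+O(1).\tag{17}$$

Before $\tau-\delta$, this follows from (15) and $|\eta|\le1$. Hence the last interval starts with $\eta=O(1)$, $x=O(N)$ and $y=O(N\delta)$. There $\dot y=O(N)$, so $y=O(N\delta)$ and $\eta$ changes by $O(N\delta^2)=o(1)$. Now (15) gives (17) on the last interval too.

Between spikes, $\dot y=CFx-CB\,y$. By (17), $\dot y>0$ on $[0,\delta]$ and $\dot y<0$ on $[\tau-\delta,\tau]$. There is no spike in $[0,\delta]$, because $\int_0^\delta|y|=o(1)$ and $\theta\le1-d$. On $[\delta,\tau-\delta)$, the output exceeds a positive constant times $N^{1/4}$.

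Thus $y>0$ on $(0,\tau-\delta)$. Only neuron 1 fires, and it reaches its threshold with positive speed. The spiking times therefore vary continuously with the parameters. Since $w$ does not jump at spikes, $w(\tau)$ is continuous on $\mathcal D$.

*3) A fixed point.* On $[0,\tau-\delta)$, we have $\eta=\frac12-\theta+\operatorname{saw}(\Phi)$ with $\dot\Phi=y$. Lemma 1 on $[\delta,\tau-\delta]$ gives

$$\int_0^\tau e^{\lambda(\tau-s)}\eta(s)\,ds=\frac{2i}\omega\Big(\frac12-\theta\Big)+o(1).$$

Also, $1+e^{\lambda\tau}=\pi\mu/\omega-i\beta/N+O(N^{-2})$. By (15),

$$Z:=\zeta(\tau)+\zeta(0)=-\frac{\pi\mu N}{2\omega}+\frac{i\beta}2+\frac{4ir}\omega\Big(\theta-\frac12\Big)+o(1).$$

Define a continuous map on $\mathcal D$ by

$$\Psi(\theta,\beta,q):=\Big(\theta+\frac{\omega\operatorname{Re}Z}{4\operatorname{Im}r},\ \ \beta-2\operatorname{Im}Z,\ \ q-(I+e^{F\tau})^{-1}\big(w_s(\tau)+q\big)\Big).$$

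The inverse is taken on $X_s$, where it is uniformly bounded. The first component equals $\theta_N+o(1)$. The second has modulus at most $4|r|/\omega+o(1)$. The third equals

$$(I+e^{F\tau})^{-1}\int_0^\tau e^{F(\tau-s)}B_s\eta(s)\,ds.$$

As $|\eta|\le1$ outside an interval of length $\delta$, its norm is at most $M_2+o(1)$, with $M_2$ independent of $M_1$.

Choose $M_1>\max\{M_2,4|r_*|/\omega_*\}$. Far enough along the sequence, $\Psi$ maps $\mathcal D$ into itself. Brouwer's theorem gives a fixed point, at which $w(\tau)=-w(0)$.

*4) The fixed point is a true solution.* At the fixed point, $Cw(\tau)=N/2$. Hence $\eta(\tau)=0$, $x(\tau)=-x(0)$ and $y(\tau)=0$. Since $\dot y<0$ on the last interval, $y>0$ on $[\tau-\delta,\tau)$. Moreover,

$$\int_0^\tau y=Cw(\tau)-Cw(0)=N,\qquad N-d<\int_0^{\tau-\delta}y<N.$$

Neuron 1 has thus fired exactly $N$ times before $\tau-\delta$. The true value of $\eta$ at that time is $Cw-Cw(0)-N=Cw-N/2$. Afterwards, $\xi_1$ rises only to $\theta<1$. The continuation is therefore the true solution, and $\xi_1(\tau)=\xi_2(\tau)=\theta$.

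The symmetry $(x,\xi_1,\xi_2)\mapsto(-x,\xi_2,\xi_1)$ makes this solution $2\tau$-periodic. Its amplitude follows from (4) and (17). Taking the largest $N$ in (8) and letting $\varepsilon\to0$ gives a lower bound matching (16). This completes the proof of (7). ∎

### F. Proof of Theorem 6

We keep the normalization of Appendix E and the decomposition (15). The letter $M$ denotes constants independent of the loop and of the solution.

Put $\bar w_s(t):=e^{Ft}w_s(0)$ and $\tilde\zeta(t):=\zeta(t)-e^{\lambda t}\zeta(0)$. Then $w_s-\bar w_s=O(1)$, and (5) gives $|\tilde x|\le M(1+|\tilde\zeta|)$. It suffices to bound $\tilde\zeta$ at integer times. We have

$$\zeta(j+1)=e^\lambda\zeta(j)+\epsilon_j,\qquad\epsilon_j:=-2r\int_j^{j+1}e^{\lambda(j+1-s)}\eta(s)\,ds=O(1),$$

and $\tilde\zeta$ satisfies the same recursion with $\tilde\zeta(0)=0$.

*1) The error on a unit interval.* Suppose that $y=g+O(1)$ on $[j,j+1]$, where $g(s)=Ce^{Fs}q\not\equiv0$. Let $H$ exceed a sufficiently large constant. By Lemma 2 applied to $\dot g$, the set $\{|g|\ge H\}$ splits into $O(1)$ intervals on which $g$ is monotone.

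On each of them, $y$ keeps its sign and $|y|\ge H/2$. The part before the first spike therefore has length at most $3/H$. After that spike, $\eta=\pm\operatorname{saw}(\Phi)$ with $\dot\Phi=|y|$, and there is no constant offset. Lemma 1 yields

$$|\epsilon_j|\le M\Big(\frac1H+\big|\{s\in[j,j+1]:|g(s)|<H\}\big|\Big).$$

First take $g(s)=CFe^{F(s-j)}w(j)$. Observability of the limit gives $\max_{[j,j+1]}|g|\ge|w(j)|/M$. By the Turán–Nazarov inequality, the measure above is at most $M(H/|w(j)|)^{1/(n-1)}$. We choose $H=|w(j)|^{1/n}$ when this is large, and use $\epsilon_j=O(1)$ otherwise. This gives

$$|\epsilon_j|\le M(1+|w(j)|)^{-1/n}.\tag{18}$$

If $w_s=O(1)$ on $[j,j+1]$, we may instead take $g(s)=\operatorname{Re}(\lambda\zeta(j)e^{\lambda(s-j)})$. The measure is then at most $MH/|\zeta(j)|$. Choosing $H=|\zeta(j)|^{1/2}$ gives, in the same way,

$$|\epsilon_j|\le M(1+|\zeta(j)|)^{-1/2}.\tag{19}$$

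*2) Summation.* Let $j_0$ be the first nonnegative integer with $|\bar w_s(j_0)|\le1$. Uniform exponential decay on $X_s$ gives a constant $\sigma_0>0$ such that

$$1+|w(j)|\ge e^{\sigma_0(j_0-j)}/M\qquad\text{for }j<j_0.$$

By (18), $\sum_{j<j_0}|\epsilon_j|\le M$. From $j_0$ on, $w_s=O(1)$ and (19) applies.

Put $\varrho_1:=\mu^{-2/3}$. Let $j_1$ be the first integer $j\ge j_0$ with $|\zeta(j)|\le\varrho_1$, or infinity if there is none. For $j\le j_1$,

$$|\tilde\zeta(j)|\le M+\frac{M\varrho_1^{-1/2}}{1-e^{-\mu}}=O(\varrho_1).$$

For $j\ge j_1$, we use

$$|\zeta(j+1)|\le e^{-\mu}|\zeta(j)|+M(1+|\zeta(j)|)^{-1/2}.$$

The modulus cannot increase when it exceeds a sufficiently large constant times $\varrho_1$. Otherwise it increases by at most $M$. Hence $\zeta(j)=O(\varrho_1)$ for all $j\ge j_1$. For these $j$, also

$$|e^{\lambda j}\zeta(0)|\le|e^{\lambda j_1}\zeta(0)|\le\varrho_1+|\tilde\zeta(j_1)|=O(\varrho_1).$$

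Thus $\tilde\zeta(j)=O(\mu^{-2/3})$ for all $j$. ∎
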